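\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ex}{Example}[section]

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\mb}{mb}
\DeclareMathOperator{\dis}{dis}

\title{An Elementary Proof of the Criterion for Regression Identifiability in Linear Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yao and Evans characterised the directed edges of a linear structural equation model whose coefficients can be recovered from a single regression. We give a self-contained proof of their theorem that uses no path blocking, no adjustment criterion and no trek rule. Sufficiency follows from one projection of an error term. For necessity, we let the errors of a district sum to zero and carry them along directed edges to the variables in the regression, which then fits exactly with the wrong coefficient. The same two steps prove the companion criterion for total effects. Finally, we deduce the conditions for edge interventions, where one published condition has to be weakened before it becomes necessary.
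\end{abstract}

\section{Introduction}

The most common way to estimate a causal effect from observational data is to regress the outcome on the treatment and some covariates. When there are hidden confounders, every choice of covariates may give the wrong answer. For linear \emph{structural equation models} (SEMs), which go back to \citet{wright}, a theorem of \citet{yao} decides from the graph whether a correct choice exists. Our aim is to prove this theorem directly from the structural equations.

\subsection{Linear Structural Equation Models}

Let $G$ be an \emph{acyclic directed mixed graph} (ADMG) on a finite set $V$. Thus $G$ has directed edges ($\to$) and bidirected edges ($\leftrightarrow$), with no loops and no directed cycles; two vertices may be joined by an edge of each kind. The linear SEM of $G$ is
\begin{equation}\label{eqn: SEM}
X_v=\sum_{p\,:\,p\to v}\lambda_{pv}X_p+\epsilon_v,\qquad v\in V,
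\end{equation}
where $\epsilon$ is a centred Gaussian vector with covariance matrix $\Omega=(\omega_{uv})$. The parameter space $\Theta$ consists of the pairs $(\Lambda,\Omega)$ such that $\lambda_{uv}=0$ unless $u\to v$, the matrix $\Omega$ is positive definite, and $\omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$. We write $\Sigma$ for the covariance matrix of $X$.

\subsection{Identifiability}

Let $\beta_{ab\cdot S}$ be the coefficient of $X_a$ when $X_b$ is regressed on $X_a$ and $X_S$.

\begin{dfn}[\citealp{yao}]
The coefficient $\lambda_{ab}$ of an edge $a\to b$ is \emph{regression identifiable} if there is a set $S\subseteq V\setminus\{a,b\}$ such that $\lambda_{ab}=\beta_{ab\cdot S}$ throughout $\Theta$. The same term applies to the total effect of $a$ on $b$.
\end{dfn}

The graphical criteria for these two properties are Theorems 3.8 and 3.7 of \citet{yao}, and appear below as Theorems \ref{thm: edge} and \ref{thm: path}. The original proofs work with open and blocked paths. In one direction, the unwanted paths are sorted into types and each type is shown to be blocked. In the other, an open path is rerouted each time a vertex is conditioned on, as in the theory of inducing paths \citep{verma,richardson}.

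Such arguments rest on two further results, which connect paths with regressions. The first says that blocking the right paths gives the right coefficient; this is the content of the single-door and back-door criteria \citep{pearl,spirtes}. The second says that a wrongly open path gives a wrong coefficient for some parameter value. Converses of this kind were proved for total effects by \citet{shpitser2010} and \citet{perkovic}, and \citet{shimokawa} gives a generically necessary and sufficient criterion, for a given $S$, that covers both direct and total effects. Our proof needs neither of these results, and it does not classify or reroute paths. It uses only the definition of a least-squares residual and the continuity of matrix inversion.

\subsubsection*{Origins of the Argument}

The idea behind our proof of sufficiency is known. \citet{tian2005,tian2007} orthogonalised the error terms to express regression coefficients through the parameters, and obtained a sufficient condition for $\lambda_{ab}$ to be such a coefficient; see also \citet{wermuth}. We apply a single step of this procedure within one district.

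Our main contribution is the proof of necessity. The closest earlier construction that we know of is in \citet[Section 4]{drton}, where a converging directed tree and a graph Laplacian are used to disprove global identifiability. Making hidden variables cancel in pairs is also the mechanism of the parity counterexamples of \citet{shpitser2006}. We borrow both ideas. The results of those papers do not give the theorem, because an edge can be identifiable although every regression misses it (Example \ref{ex: cancel}). The additional step is to cut the tree at the variables in the regression, which treats every set $S$ in the same way.

\subsection{Outline of the paper}

Section 2 fixes notation. In Section 3, we prove one lemma for each direction, and then the criteria for edges and for total effects. Section 4 applies them to the removal and addition of a directed edge.

\section{Preliminaries}

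\subsection{Graphical Models}

We write $\pa(v)$, $\an(v)$ and $\de(v)$ for the parents, ancestors and descendants of $v$; the last two sets contain $v$. For $W\subseteq V$, let $G_W$ be the induced subgraph. Its \emph{districts} are the connected components of its bidirected part, and $\dis_W(v)$ is the one containing $v$. With $D=\dis_W(v)$, the \emph{Markov blanket} of $v$ in $G_W$ is
$$\mb_W(v)=(D\setminus\{v\})\cup\bigcup_{d\in D}(\pa(d)\cap W).$$
We call $v$ \emph{fixable} in $G_W$ if no other vertex of $D$ is a descendant of $v$ in $G_W$. We shall use these notions for sets $W=\an(b)$. Such a set contains the parents of its members, so parent and descendant relations among them are the same in $G_W$ as in $G$.

\subsection{Total Effects}

The \emph{total effect} $\tau_{uv}$ is the sum, over all directed paths from $u$ to $v$, of the product of the edge coefficients along the path. In particular $\tau_{vv}=1$, and $\tau_{uv}=0$ if $v\notin\de(u)$. \citet{yao} denote it by $\sigma(\mathcal{D}_{uv})$. Repeated substitution in (\ref{eqn: SEM}) gives
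\begin{equation}\label{eqn: solution}
X_v=\sum_{u\in\an(v)}\tau_{uv}\epsilon_u.
\end{equation}
Suppose that we add $\delta$ to the coefficient of an edge $a\to d$ and keep the errors. By acyclicity $X_a$ is unchanged, so this has the same effect as adding $\delta X_a$ to $\epsilon_d$. By (\ref{eqn: solution}), the new solution is
\begin{equation}\label{eqn: change}
X_v^*=X_v+\delta\,\tau_{dv}X_a,\qquad v\in V.
\end{equation}

\subsection{Regression}

Let $Y$ be a centred random variable, and let $U_1,\dots,U_k$ be centred and linearly independent, all with finite variance. There is exactly one choice of coefficients, namely $\gamma=\Cov(U)^{-1}\Cov(U,Y)$, for which $Y-\sum_i\gamma_iU_i$ is uncorrelated with every $U_i$. This difference is the \emph{residual} of $Y$ on $U$. Thus $\beta_{ab\cdot S}$ is a continuous rational function of $\Sigma$ wherever the regressors $X_a,X_S$ are linearly independent, even if $\Sigma$ itself is singular.

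If $Z$ is the residual of $X_a$ on $X_S$, then taking covariances with $Z$ in the regression equation for $X_b$ gives
\begin{equation}\label{eqn: beta}
\beta_{ab\cdot S}=\Cov(Z,X_b)/\Var(Z).
\end{equation}
This is the ratio of partial covariances by which \citet{yao} define $\beta_{ab\cdot S}$.

\section{Regression Identifiability}

Throughout this section, $b$ is a vertex, $W=\an(b)$ and $a\in W\setminus\{b\}$.

\subsection{Projecting an Error Term}

Let $v\in W$ and $D=\dis_W(v)$. Let $Z_v=\epsilon_v-\sum_{d\in D\setminus\{v\}}\gamma_d\epsilon_d$ be the residual of $\epsilon_v$ on the other errors of $D$. By (\ref{eqn: SEM}),
\begin{equation}\label{eqn: Z}
Z_v=X_v-\sum_{p\in\pa(v)}\lambda_{pv}X_p-\sum_{d\in D\setminus\{v\}}\gamma_d\Big(X_d-\sum_{p\in\pa(d)}\lambda_{pd}X_p\Big).
\end{equation}

\begin{lem}\label{lem: residual}
For all $u\in W$, we have $\Cov(Z_v,X_u)=\tau_{vu}\Var(Z_v)$. In particular, if $\mb_W(v)$ contains no descendant of $v$, then $Z_v$ is the residual of $X_v$ on $X_{\mb_W(v)}$.
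\end{lem}

\begin{proof}
The variable $Z_v$ is uncorrelated with the errors of $D\setminus\{v\}$ by construction, and with those of $W\setminus D$ because no bidirected edge joins this set to $D$. Also $\Cov(Z_v,\epsilon_v)=\Var(Z_v)$, so the formula follows from (\ref{eqn: solution}). Under the extra hypothesis, the formula shows that $Z_v$ is uncorrelated with $X_{\mb_W(v)}$, and by (\ref{eqn: Z}) it differs from $X_v$ by a linear combination of these variables.
\end{proof}

\subsection{Cancelling the Errors of a District}

Let $S\subseteq V\setminus\{a,b\}$ be arbitrary, and put $R=S\cup\{a,b\}$. Each $v\in W\setminus R$ has a child in $W$; \emph{select} one edge from $v$ to such a child. Starting at any $v\in W$ and following selected edges, we stop at a vertex of $R\cap W$, which we call $\rho(v)$. Note that $\rho(a)=a$ and $\rho(b)=b$.

\begin{lem}\label{lem: cancel}
Let $D$ be a district of $G_W$ with $b\in\rho(D)$, and suppose that
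\begin{itemize}
\item[(i)] $a\in D$, or
\item[(ii)] $a\to d$ for some $d\in D\setminus\{b\}$.
\end{itemize}
Then $\beta_{ab\cdot S}<0$ at some point of $\Theta$ where all edges out of $a$ have coefficient zero, apart from $a\to d$ in case (ii).
\end{lem}

\begin{proof}
Give the selected edges coefficient $1$ and all other directed edges coefficient $0$. Then, for $v\in W$ and $r\in R$, the total effect $\tau_{vr}$ is $1$ if $\rho(v)=r$ and $0$ otherwise.

We build the errors from independent standard normal variables, starting from $\epsilon=0$. For each edge $u\leftrightarrow v$ within $D$, add a new variable $\xi_{uv}$ to $\epsilon_u$ and subtract it from $\epsilon_v$. For each $r\in R\setminus\rho(D)$, which necessarily lies outside $D$, let $\epsilon_r$ be a new variable $\eta_r$. By (\ref{eqn: solution}),
$$X_r=\sum_{v\in D\,:\,\rho(v)=r}\epsilon_v\quad\text{for }r\in\rho(D),\qquad X_r=\eta_r\quad\text{for }r\in R\setminus\rho(D).$$
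The errors of $D$ sum to zero, and hence
\begin{equation}\label{eqn: cancel}
\sum_{r\in\rho(D)}X_r=0.
\end{equation}
Up to scale, this is the only linear relation among the variables $X_R$. Indeed, suppose $\sum_{r\in R}c_rX_r=0$. The coefficient of $\eta_r$ shows that $c_r=0$ outside $\rho(D)$. The coefficient of $\xi_{uv}$ shows that $c_{\rho(u)}=c_{\rho(v)}$, so $c$ is constant on $\rho(D)$ because $D$ is connected. Since (\ref{eqn: cancel}) involves $X_b$, the regressors $X_a,X_S$ are linearly independent, and solving (\ref{eqn: cancel}) for $X_b$ gives its regression on them, with residual zero.

In case (i), we have $a\in\rho(D)$ and so $\beta_{ab\cdot S}=-1$.

In case (ii), change $\lambda_{ad}$ from $0$ to $-1$. By (\ref{eqn: change}), this subtracts $X_a$ from $X_{\rho(d)}$ and leaves the rest of $X_R$ unchanged. Acyclicity gives $\rho(d)\neq a$, so the regressors remain linearly independent. In the new variables, (\ref{eqn: cancel}) reads $X_a+\sum_{r\in\rho(D)}X_r=0$, so $\beta_{ab\cdot S}$ is $-1$ or $-2$.

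Finally, our $\Omega$ is positive semidefinite, and its nonzero off-diagonal entries lie on bidirected edges. Thus $(\Lambda,\Omega+tI)\in\Theta$ for all $t>0$, and by continuity $\beta_{ab\cdot S}$ stays negative for small $t$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,thick,minimum size=6mm,inner sep=1pt},>=stealth]
\node[v] (1) at (0,0) {1};
\node[v] (2) at (1.6,0) {2};
\node[v] (3) at (3.2,0) {3};
\node[v] (4) at (4.8,0) {4};
\draw[->,very thick,blue] (1) -- (2);
\draw[->,very thick,blue] (2) -- (3);
\draw[->,very thick,blue] (3) -- (4);
\draw[->,very thick,blue] (1) to[bend right=25] (4);
\draw[<->,very thick,red] (2) to[bend left=35] (4);
\end{tikzpicture}
\caption{A graph in which no regression identifies $\lambda_{14}$.}
\label{fig: cancel}
\end{figure}

\begin{ex}\label{ex: cancel}
In Figure \ref{fig: cancel}, take $a=1$, $b=4$, $D=\{2,4\}$ and $S=\{3\}$. The only selected edge is $2\to3$, and case (ii) of the construction gives
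$$X_1=\eta,\qquad X_2=X_3=\xi-\eta,\qquad X_4=-\xi.$$
Hence $X_4=-X_1-X_3$, so $\beta_{14\cdot3}=-1$ while $\lambda_{14}=0$. This model is nevertheless globally identifiable, by \citet[Theorem 2]{drton}.
\end{ex}

\subsection{Directed Edges}

We can now prove the main theorem. Its second condition spells out the restriction $d\neq b$, which is implicit in the original statement.

\begin{thm}[\citealp{yao}, Theorem 3.8]\label{thm: edge}
Let $a\to b$ be an edge of $G$, and let $D=\dis_{\an(b)}(b)$. Then $\lambda_{ab}$ is regression identifiable if and only if
\begin{itemize}
\item $a\notin D$, and
\item $a$ is not a parent of any $d\in D\setminus\{b\}$.
\end{itemize}
In that case, $\lambda_{ab}=\beta_{ab\cdot S}$ for $S=\mb_{\an(b)}(b)\setminus\{a\}$.
\end{thm}

\begin{proof}
($\Leftarrow$) By acyclicity, $\mb_W(b)$ contains no descendant of $b$. By Lemma \ref{lem: residual}, equation (\ref{eqn: Z}) with $v=b$ is therefore the regression of $X_b$ on $X_{\mb_W(b)}$. The two conditions say that $X_a$ does not occur in the sum over $d$, so its regression coefficient is $\lambda_{ab}$.

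($\Rightarrow$) Suppose that one of the conditions fails, and take any $S$. Since $b=\rho(b)\in\rho(D)$, Lemma \ref{lem: cancel} gives a point of $\Theta$ with $\beta_{ab\cdot S}<0=\lambda_{ab}$.
\end{proof}

\subsection{Directed Paths}

The same two lemmas settle the question for total effects.

\begin{thm}[\citealp{yao}, Theorem 3.7]\label{thm: path}
Let $a\in\an(b)\setminus\{b\}$. Then $\tau_{ab}$ is regression identifiable if and only if $a$ is fixable in $G_{\an(b)}$. In that case, $\tau_{ab}=\beta_{ab\cdot S}$ for $S=\mb_{\an(b)}(a)$.
\end{thm}

\begin{proof}
Let $D=\dis_W(a)$.

($\Leftarrow$) No vertex of $D\setminus\{a\}$ is a descendant of $a$, so neither is any parent of such a vertex. Nor is any parent of $a$. Thus $S=\mb_W(a)$ avoids $\de(a)$, and in particular avoids $a$ and $b$. Lemma \ref{lem: residual} and (\ref{eqn: beta}) give $\beta_{ab\cdot S}=\Cov(Z_a,X_b)/\Var(Z_a)=\tau_{ab}$.

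($\Rightarrow$) Suppose that some $d\in D\setminus\{a\}$ is a descendant of $a$, and take any $S$. The vertex $\rho(d)$ lies on a directed path from $a$ to $b$ and differs from $a$. If $\rho(d)=b$, then case (i) of Lemma \ref{lem: cancel} gives a point of $\Theta$ with $\beta_{ab\cdot S}<0=\tau_{ab}$.

Otherwise $\rho(d)\in S$, so this path has a last vertex $s$ in $S$. Give the edges of the path coefficient $1$ and all other directed edges coefficient $0$, and let $\Omega=I$. Then $X_b-X_s$ is the sum of the errors of the vertices after $s$, none of which enters $X_a$ or $X_S$. It is therefore the residual of $X_b$ on these variables, and $\beta_{ab\cdot S}=0$ while $\tau_{ab}=1$.
\end{proof}

Although our counterexamples set many coefficients to zero, a standard argument shows that the failure is typical. So both theorems remain true if we ask for equality only almost everywhere, or only when all edge parameters are nonzero.

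\begin{cor}\label{cor: generic}
If the graphical condition of Theorem \ref{thm: edge} fails, then for Lebesgue-almost every point of $\Theta$ there is no $S$ with $\beta_{ab\cdot S}=\lambda_{ab}$. The same holds for Theorem \ref{thm: path} and $\tau_{ab}$.
\end{cor}

\begin{proof}
The free entries of $(\Lambda,\Omega)$ range over an open subset of a Euclidean space. For each of the finitely many sets $S$, the difference between the two sides is a rational function of these entries. We have shown that it is not identically zero, so it vanishes only on a null set.
\end{proof}

\section{Removing or Adding a Directed Edge}

Removing an edge $a\to b$ changes its coefficient by $\delta=-\lambda_{ab}$. Adding it, when $a\notin\de(b)$, changes its coefficient from zero to a value $\delta$ of our choice. Let $\tau_b$ be the column vector $(\tau_{bv})_{v\in V}$, and let $e_a$ be the coordinate vector of $a$. In both cases, (\ref{eqn: change}) gives the data and the covariance matrix after the intervention:
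$$X^*=(I+\delta\,\tau_be_a^T)X,\qquad \Sigma^*=(I+\delta\,\tau_be_a^T)\,\Sigma\,(I+\delta\,\tau_be_a^T)^T.$$
The first formula is the effect on data found by \citet{yao}. They call $\Sigma^*$ \emph{simply identifiable} if the unknown quantities here are regression identifiable, that is, $\tau_{bc}$ for all $c\in\de(b)\setminus\{b\}$ and, for a removal, also $\lambda_{ab}$.

\begin{cor}\label{cor: intervention}
After the removal of $a\to b$, the matrix $\Sigma^*$ is simply identifiable if and only if
\begin{itemize}
\item the edge $a\to b$ satisfies the conditions of Theorem \ref{thm: edge}, and
\item $b$ is fixable in $G_{\an(c)}$ for every $c\in\de(b)\setminus\{b\}$.
\end{itemize}
After the addition of $a\to b$, the second condition alone is necessary and sufficient.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm: edge} to $\lambda_{ab}$ and Theorem \ref{thm: path} to each $\tau_{bc}$.
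\end{proof}

In place of the second condition, Corollaries 3.7 and 4.1 of \citet{yao} ask that $b$ be fixable in all of $G$. This implies our condition, so their sufficiency statements follow. It is not necessary, however.

\begin{ex}
Let $G$ have the edges $a\to b\to c$ and $b\leftrightarrow d\leftrightarrow c$. The vertex $b$ is not fixable in $G$, since $c$ lies in its district. But $d$ is not an ancestor of $c$, and $\epsilon_a,\epsilon_b,\epsilon_c$ are uncorrelated. Hence $\lambda_{ab}=\beta_{ab\cdot\emptyset}$ and $\tau_{bc}=\beta_{bc\cdot\emptyset}$, so $\Sigma^*$ is simply identifiable after the removal of $a\to b$.
\end{ex}

\section{Conclusion}

We have proved the criteria of \citet{yao} for directed edges and total effects, for all ADMGs and with the original adjustment sets. Each direction uses one half of the definition of a district. Sufficiency holds because no bidirected edge of $G_{\an(b)}$ leaves the district, so that one projection decorrelates an error from those of all other ancestors of $b$. Necessity holds because the district is connected, so that its errors can be made to satisfy exactly one linear relation. We have not considered the removal of bidirected edges, which is treated in the appendix of their paper.

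\end{document}
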